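# Semiconvex Functions as Suprema of Smooth Functions: Superreflexivity and Optimal Moduli

Claude

*Autonomous unpublished manuscript*

Duda and Zajíček asked whether a function which is semiconvex with modulus $\varphi$ on an open convex subset of a Banach space $X$ must be a supremum of functions whose derivatives have a common modulus of continuity $C\varphi$. We show that the answer is negative in general: it is affirmative for at least one nonzero concave $\varphi$ if and only if $X$ is superreflexive. In every infinite-dimensional space we also bound from below, in terms of the Rademacher type, the modulus which the derivatives may be required to have. For bounded domains and for the whole space this bound is exact, provided that the supremum of the types of $X$ is a power type of smoothness of an equivalent norm. In particular, in infinite-dimensional $L_q(\mu)$, $1<q<2$, the answer on a bounded domain is affirmative for a nonzero concave $\varphi$ exactly when $\varphi(t)/t^{q-1}$ is almost decreasing on $(0,1]$.

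*Keywords:* Semiconvex function, suprema of smooth functions, superreflexive space, Rademacher type

*Mathematics Subject Classification:* Primary 26B25; Secondary 46B07, 46T20

## 1. Introduction

A continuous convex function can be described either by an inequality or as a supremum of affine functions. Semiconvex functions with modulus $\varphi$ are defined by allowing an error in the inequality (Definition 2.1), and it is natural to look for a matching description by suprema of smooth functions. For results in $\mathbb R^n$ see [4, Theorem 3.4.2] and [5]. In Banach spaces the problem was studied by Duda and Zajíček [7], who posed the following question.

**Question.** Suppose that $f$ is semiconvex with modulus $\varphi$ on an open convex subset $\Omega$ of a Banach space $X$. Is there $C>0$ such that $f$ is a supremum of Fréchet differentiable functions on $\Omega$ whose derivatives are uniformly continuous with modulus $C\varphi$?

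They ask for an equivalence, but the reverse implication always holds [7, Lemmas 5.1 and 5.2]. It suffices to consider nonzero concave moduli (Remark 2.3), and we do so in the rest of this introduction.

The main theorem of [7] (Theorem 5.8 there) concerns spaces which have an equivalent norm with modulus of smoothness of power type $1+\beta$. It gives an affirmative answer if $\beta=1$, or if $\varphi(t)=t^\alpha$ with $0<\alpha\le\beta$. By [7, Theorem 5.5], on bounded domains in superreflexive spaces there is always a representation with some modulus. Duda and Zajíček doubted that the Question has an affirmative answer in general, and we know of no published counterexample.

The purpose of this article is to replace these sufficient conditions by characterizations.

Our first main result (Theorem 6.1) holds for all Banach spaces and all nonempty open convex $\Omega$. *There is a modulus for which the answer is affirmative if and only if $X$ is superreflexive.* The conclusion of [7, Theorem 5.5] also characterizes superreflexivity. The counterexamples are Lipschitz, are defined on all of $X$, and have no representation on any neighbourhood of a given point.

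Our second main result (Theorem 6.2) allows the derivatives to have a different modulus $C\omega$. Let $X$ be infinite-dimensional, let $p_X$ be the supremum of its types, and put $\beta=p_X-1$. If every function semiconvex on $\Omega$ with modulus $\varphi$ has such a representation, then for some $c>0$
$$\omega(t)\ge c\,t^\beta\sup_{t\le s\le1}\frac{\varphi(s)}{s^\beta},\qquad 0<t\le1 .$$
*This condition is also sufficient if $\Omega$ is bounded and $X$ has an equivalent norm with modulus of smoothness of power type $p_X>1$.* There is an analogous equivalence for $\Omega=X$. For these domains this settles the Question in all $L_q$ spaces and for all moduli (Corollary 6.3). It also gives the critical Hölder exponent in every infinite-dimensional Banach lattice and UMD space (Corollary 6.4). We do not determine the admissible moduli in every superreflexive space; see Remark 6.5.

The sufficiency statements follow quickly from [7], and the new part is necessity. Azagra and Mudarra [2, Theorem 1.9] used the related assumption that $t^\beta/\omega(t)$ is nondecreasing to extend $1$-jets. Kryštof [11] proved insertion theorems for locally semiconvex and semiconcave functions in certain superreflexive spaces. Superreflexivity is known to be necessary for a Whitney extension theorem in a class $C^{1,\omega}$ (see [1] and the introduction of [2]), and for the existence of a bump function with uniformly continuous derivative [6, Theorem V.3.2]. These facts do not apply directly here. A representation supplies only smooth minorants of semiconvex functions, and the obvious test function $-\|x\|\varphi(\|x\|)$ need not be semiconvex.

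Instead, we observe in Section 3 that a uniformly separated family of convex sets produces a semiconvex function in any space. We then construct families which smooth functions cannot separate from the origin. Section 4 uses a random code, following the soft covering idea of Wyner [18]. Section 5 uses James's sequences and the Ramsey technique of Brunel and Sucheston [3]. These two tools, together with cancellation in words, also appear in the recent proof that nontrivial Markov type implies superreflexivity [15]. We use no result of that preprint.

## 2. Preliminaries

All Banach spaces are real. We write $B(x,r)$ for an open ball, with $B(0,\infty):=X$, and $\mathbb E$ for expectation. As in [7], $\mathcal M$ consists of the nondecreasing functions $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=\omega(0+)=0$. Let $\mathcal M_c$ be the set of its nonzero concave members. Each $\omega\in\mathcal M_c$ is continuous, is positive on $(0,\infty)$, and satisfies $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$.

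**Definition 2.1.** Let $\Omega\subset X$ be open and convex, and let $\varphi\in\mathcal M$. A continuous $f:\Omega\to\mathbb R$ is *semiconvex with modulus* $\varphi$ if, for all $x,y\in\Omega$ and $\lambda\in[0,1]$,
$$f(\lambda x+(1-\lambda)y)-\lambda f(x)-(1-\lambda)f(y)\le\lambda(1-\lambda)\|x-y\|\,\varphi(\|x-y\|).\tag{1}$$
It is *semiconvex* if this holds for some $\varphi\in\mathcal M$.

**Definition 2.2.** Let $\varphi,\omega\in\mathcal M$. A function $f$ is *$\omega$-representable on $\Omega$* if there are $C>0$ and a family $\mathcal G$ of Fréchet differentiable functions on $\Omega$ such that $f=\sup\mathcal G$ on $\Omega$ and
$$\|g'(x)-g'(y)\|\le C\omega(\|x-y\|),\qquad g\in\mathcal G,\ x,y\in\Omega .$$
We say that $R(\Omega,\varphi,\omega)$ holds if every function semiconvex on $\Omega$ with modulus $\varphi$ is $\omega$-representable on $\Omega$.

Thus the Question asks whether $R(\Omega,\varphi,\varphi)$ holds. For $\varphi,\omega\in\mathcal M_c$, the property $R(\Omega,\varphi,\omega)$ is unaffected by passing to an equivalent norm.

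**Remark 2.3.** (a) If the derivatives of a family of functions are equi-uniformly continuous on a convex set, their least common modulus $\omega_0$ is subadditive, and so belongs to $\mathcal M$. By Stechkin's lemma [7, Lemma 2.3] there is a concave modulus between $\omega_0$ and $2\omega_0$. In particular, a finite supremum of such a family is $\omega$-representable for some $\omega\in\mathcal M_c$.

(b) For $\varphi\in\mathcal M$ put $\hat\varphi(t):=t\inf_{0<s\le t}\varphi(s)/s$ and $\hat\varphi(0):=0$. Then $\hat\varphi\le\varphi$ is a subadditive member of $\mathcal M$, and a concave modulus below $C\varphi$ is also below $C\hat\varphi$. By (a) and [7, Corollary 3.6], the Question does not change when $\varphi$ is replaced by $\hat\varphi$. If $\hat\varphi=0$, it concerns convex functions and the answer is affirmative. Otherwise $\hat\varphi$ is within a factor $2$ of a member of $\mathcal M_c$.

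A space $X$ has *type* $p\in[1,2]$ with constant $T$ if
$$\Big(\mathbb E\Big\|\sum\varepsilon_ix_i\Big\|^p\Big)^{1/p}\le T\Big(\sum\|x_i\|^p\Big)^{1/p}$$
for all finite sequences $(x_i)$, where the $\varepsilon_i$ are independent uniform signs. The supremum of such $p$ is denoted by $p_X$. For $1<p\le2$, we call $X$ *$p$-smoothable* if it has an equivalent norm with modulus of smoothness of power type $p$. We need three classical theorems.

**Theorem P** ([16]). *Every superreflexive space is $p$-smoothable for some $1<p\le2$.*

**Theorem MP** ([13], see also [14, Chapter 13]). *Let $X$ be infinite-dimensional and $p=p_X$. For every $n$ there are $v_1,\dots,v_n\in X$ such that $\|a\|_p\le\|\sum a_iv_i\|\le2\|a\|_p$ for all $a\in\mathbb R^n$.*

**Theorem J** ([10], see also [17, Chapter 11]). *If $X$ is not superreflexive, then for every $m$ there are $x_1,\dots,x_m\in X$ and $x_1^*,\dots,x_m^*\in X^*$ with $\|x_i\|\le1$, $\|x_j^*\|\le2$, such that $\langle x_i,x_j^*\rangle=1$ for $j\le i$ and $\langle x_i,x_j^*\rangle=0$ for $j>i$.*

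We use the finite Ramsey theorem in the following form. Given $q,\ell,h\in\mathbb N$ and $B,\varepsilon>0$, there is $d\in\mathbb N$ with this property. Take any $q$ functions with values in $[0,B]$, each defined on the increasing tuples from $\{1,\dots,d\}$ of some fixed length at most $\ell$. Then there is a set $H\subset\{1,\dots,d\}$ with $h$ elements such that each function has oscillation at most $\varepsilon$ on the tuples from $H$.

**Lemma 2.4.** *Let $u$ be Fréchet differentiable on an open convex set $U$, and let $u'$ be uniformly continuous with modulus $\sigma\in\mathcal M$. Let $x\in U$, and let $\xi$ be a random vector with finitely many values such that $x+\xi\in U$ and $\|\xi\|\le\delta$. Then*
$$|\mathbb E\,u(x+\xi)-u(x)|\le\|u'(x)\|\,\|\mathbb E\xi\|+\delta\sigma(\delta).$$

**Proof.** The mean value theorem gives $|u(x+\xi)-u(x)-\langle\xi,u'(x)\rangle|\le\delta\sigma(\delta)$. Take expectations. □

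## 3. Semiconvex functions generated by separated convex sets

**Definition 3.1.** A *configuration of radius $R$* is a finite nonempty family $\mathcal C$ of nonempty convex subsets of $B(0,R-1)$ such that $\operatorname{dist}(0,C)\ge1$ for all $C\in\mathcal C$, and $\operatorname{dist}(C,C')\ge2$ for distinct $C,C'\in\mathcal C$.

Let $\sigma\in\mathcal M$. A *$\sigma$-separator* of this configuration is a Fréchet differentiable function $u:B(0,R)\to[0,\infty)$ such that $u(0)\le1/4$, $u\ge1$ on $\bigcup\mathcal C$, and $u'$ is uniformly continuous with modulus $\sigma$.

**Proposition 3.2.** *Let $X$ be infinite-dimensional and $\varphi\in\mathcal M_c$. For $j\in\mathbb N$, let $\mathcal C_j$ be a configuration of radius $R_j$ and let $s_j>0$. Then there is a function $f$, semiconvex on $X$ with modulus $\varphi$, with the following properties.*

(i) *If $(s_j)$ is bounded, then $f$ is Lipschitz.*

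(ii) *Let $\omega\in\mathcal M$ and $0<r\le\infty$, and let $f$ be $\omega$-representable on $B(0,r)$. Then there is $D>0$ such that, whenever $7s_jR_j\le r$, the configuration $\mathcal C_j$ has a $\sigma_j$-separator with*
$$\sigma_j(t)=D\,\omega(s_jt)/\varphi(s_j).$$

**Proof.** By Riesz's lemma, choose unit vectors $y_j$ with $\operatorname{dist}(y_j,\operatorname{span}\{y_i:i<j\})\ge1/2$. For $i<j$ and $a,b>0$ we have
$$\|ay_j-by_i\|\ge\max(a/2,\,b-a)\ge\max(a,b)/3 .$$
Put $r_j:=s_jR_j$ and $z_j:=6r_jy_j$. The balls $B_j:=B(z_j,r_j)$ are then pairwise disjoint, and $B_j\subset B(0,7r_j)\setminus B(0,5r_j)$.

Let $\theta(t):=\max(1-t,0)^2$. For $C\in\mathcal C_j$ define
$$f_{j,C}(x):=-s_j\varphi(s_j)\,\theta\big(\operatorname{dist}((x-z_j)/s_j,\,C)\big).$$
This function is nonpositive, is $2\varphi(s_j)$-Lipschitz, and vanishes at $z_j$ and outside $B_j$. The sets $\{f_{j,C}<0\}$ are pairwise disjoint.

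We claim that $f_{j,C}$ is semiconvex with modulus $4\varphi$. Let $\Delta$ be the left side of (1) for $f_{j,C}$, and let $t:=\|x-y\|$. The distance in the definition of $f_{j,C}$ is a convex, $1/s_j$-Lipschitz function of $x$. Moreover, $-\theta$ is nondecreasing and $\tau\mapsto\tau^2-\theta(\tau)$ is convex. Hence
$$\Delta\le\lambda(1-\lambda)\,t^2\varphi(s_j)/s_j ,$$
which is at most $\lambda(1-\lambda)t\varphi(t)$ if $t\le s_j$. If $t>s_j$, the Lipschitz bound gives $\Delta\le4\lambda(1-\lambda)t\varphi(s_j)\le4\lambda(1-\lambda)t\varphi(t)$. The claim follows.

Set $F:=\sum_{j,C}f_{j,C}=\inf_{j,C}f_{j,C}$. On $B(0,\rho)$ only terms with $s_j<\rho$ can be nonzero, so $F$ is Lipschitz on bounded sets. It is Lipschitz on $X$ if $(s_j)$ is bounded.

Given $x,y$, let $h$ be the sum of those terms, at most two, which are nonzero at $x$ or at $y$. Then $F\le h$, with equality at $x$ and $y$. So $F$ satisfies (1) with $8\varphi$. Thus $f:=F/8$ is semiconvex with modulus $\varphi$ and satisfies (i).

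To prove (ii), let $f=\sup\mathcal G$ on $B(0,r)$, where the derivatives have modulus $C_0\omega$, and let $7r_j\le r$. We have $f\le0$, $f(z_j)=0$, and $f=-s_j\varphi(s_j)/8$ on $z_j+s_j\bigcup\mathcal C_j$. Choose $g\in\mathcal G$ with $g(z_j)\ge-s_j\varphi(s_j)/32$. Then
$$u(x):=-\frac{8\,g(z_j+s_jx)}{s_j\varphi(s_j)},\qquad x\in B(0,R_j),$$
is the required separator, with $D=8C_0$. □

## 4. Configurations and Rademacher type

We first find a well separated subset of the discrete cube whose uniform distribution, after adding noise, is at most twice the uniform distribution on the cube.

**Lemma 4.1.** *There is $n_0$ such that for each $n\ge n_0$ some nonempty $A_n\subset\{-1,1\}^n$ has the following properties.*

(i) *Distinct members of $A_n$ differ in at least $n/4$ coordinates.*

(ii) *For every $y\in\{-1,1\}^n$,*
$$\frac1{|A_n|}\sum_{a\in A_n}\prod_{i=1}^n\Big(1+\frac{a_iy_i}{50}\Big)\le2 .$$

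**Proof.** Recall Hoeffding's inequality [8]: the average of $m$ independent variables with values in $[0,B]$ exceeds its mean by $t$ or more with probability at most $\exp(-2mt^2/B^2)$.

Choose $m:=\lceil e^{n/20}\rceil$ points of the cube independently and uniformly. A given pair agrees in more than $3n/4$ coordinates with probability at most $e^{-n/8}$. For fixed $y$, the $m$ products in (ii) are independent, have mean $1$, and lie in $[0,e^{n/50}]$. So their average exceeds $2$ with probability at most $\exp(-2e^{n/100})$. Since
$$m^2e^{-n/8}+2^n\exp(-2e^{n/100})\to0,$$
for large $n$ some choice avoids all these events. Its points are distinct and form the required set. □

**Lemma 4.2.** *Let $n\ge n_0$, and let $x_1,\dots,x_n\in X$ satisfy $\|x_i\|\le\delta$ and*
$$\frac4n\sum|a_i|\le\Big\|\sum a_ix_i\Big\|\le8\max|a_i|,\qquad a\in\mathbb R^n.\tag{2}$$
*Then the singletons $\{\sum a_ix_i\}$, $a\in A_n$, form a configuration of radius $401$. If it has a $\sigma$-separator, then*
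$$n\delta\,\sigma(51\delta)\ge1/306 .$$

**Proof.** The first assertion follows from (2) and Lemma 4.1(i). Let $u$ be a $\sigma$-separator. For $a\in A_n\cup\{0\}$, let $Y_1,\dots,Y_n$ be independent signs, where $Y_i=y$ with probability $(1+a_iy/50)/2$. Put
$$E_a:=\mathbb E\,u\Big(50\sum Y_ix_i\Big).$$

Start from $\sum a_ix_i$ and replace the coefficients $a_i$ by $50Y_i$, one at a time. Each increment is independent of the preceding ones, has mean zero, and has norm at most $51\delta$. By (2), all points reached have norm at most $400$. So Lemma 2.4 gives
$$\Big|E_a-u\Big(\sum a_ix_i\Big)\Big|\le\eta:=51n\delta\,\sigma(51\delta).$$
Since $u\ge0$, Lemma 4.1(ii) yields
$$1-\eta\le\frac1{|A_n|}\sum_{a\in A_n}E_a\le2E_0\le\frac12+2\eta .$$
Hence $\eta\ge1/6$. □

For $\varphi,\omega\in\mathcal M_c$ and $0\le\beta\le1$ we consider a local and a global condition:
$$\sup_{0<t\le s\le1}\Big(\frac ts\Big)^\beta\frac{\varphi(s)}{\omega(t)}<\infty,\tag{$L_\beta$}$$
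$$\sup_{0<t\le s<\infty}\Big(\frac ts\Big)^\beta\frac{\varphi(s)}{\omega(t)}<\infty.\tag{$G_\beta$}$$
Note that $(L_0)$ never holds, because $\omega(0+)=0$.

**Proposition 4.3.** *Let $X$ be infinite-dimensional, $\beta:=p_X-1$ and $\varphi\in\mathcal M_c$. There are functions $f_1,f_2$, semiconvex on $X$ with modulus $\varphi$, such that $f_1$ is Lipschitz and, for every $\omega\in\mathcal M_c$:*

(i) *if $f_1$ is $\omega$-representable on some ball centered at $0$, then $(L_\beta)$ holds;*

(ii) *if $f_2$ is $\omega$-representable on $X$, then $(G_\beta)$ holds.*

**Proof.** Write $p=p_X$. For $n\ge n_0$ take $v_i$ from Theorem MP. By Hölder's inequality, the vectors $x_i:=4n^{-1/p}v_i$ satisfy the assumptions of Lemma 4.2 with $\delta=8n^{-1/p}$. Let $\mathcal C_n$ be the resulting configuration. Apply Proposition 3.2 to all pairs $(\mathcal C_n,s)$ with $n\ge n_0$ and $s$ rational. We take $0<s\le1$ to define $f_1$, and $0<s<\infty$ to define $f_2$.

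Let $f_1$ be $\omega$-representable on $B(0,r)$, and put $s_0:=\min(1,r/2807)$. By Proposition 3.2(ii), Lemma 4.2 and the concavity of $\omega$, there is $D_1$ such that
$$\varphi(s)\le D_1n^{1-1/p}\,\omega(sn^{-1/p})$$
for all $n\ge n_0$ and all rational $s\in(0,s_0]$. By continuity this holds for all $s\in(0,s_0]$.

Given $0<t\le s\le s_0$, take $n:=\lceil n_0(s/t)^p\rceil\le2n_0(s/t)^p$. Then $sn^{-1/p}\le t$, and so
$$\varphi(s)\le2n_0D_1(s/t)^\beta\omega(t).\tag{3}$$
For $0<t\le s\le1$, apply (3) to $s_0t$ and $s_0s$, and use $s_0\varphi(s)\le\varphi(s_0s)$. This gives $(L_\beta)$.

For $f_2$ and $r=\infty$, the same argument gives (3) with no upper bound on $s$, which is $(G_\beta)$. □

For $\ell_p$-sums we can also treat the critical exponent.

**Proposition 4.4.** *Let $1<p\le2$ and $\varphi(t)=t^{p-1}$, and let $Y$ be a Banach space which does not have type $p$. Then there is a Lipschitz function on $\ell_p(Y)$ which is semiconvex with modulus $\varphi$ and is not $\varphi$-representable on any ball centered at $0$.*

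**Proof.** For each integer $k\ge n_0$ choose $y_1,\dots,y_n\in Y$, with $n$ depending on $k$, such that
$$\sum\|y_i\|^p=n,\qquad\Lambda:=\Big(\mathbb E\Big\|\sum\varepsilon_iy_i\Big\|^p\Big)^{1/p}\ge kn^{1/p}.$$
Since $\Lambda\le n$, we have $n\ge k\ge n_0$.

Let $P$ be the set of pairs $(\varepsilon,\pi)$ consisting of a sign vector and a permutation of $\{1,\dots,n\}$, with the uniform probability. The space $L_p(P;Y)$ embeds isometrically in $\ell_p(Y)$. Its elements $v_i(\varepsilon,\pi):=\varepsilon_iy_{\pi(i)}$ have norm $1$, and $\|\sum v_i\|=\Lambda$. The convex function $a\mapsto\|\sum a_iv_i\|$ is invariant under permutations and changes of signs. Therefore
$$\frac\Lambda n\sum|a_i|\le\Big\|\sum a_iv_i\Big\|\le\Lambda\max|a_i| .$$
So Lemma 4.2 applies to $x_i:=4v_i/\Lambda$ and $\delta:=4/\Lambda$, and gives a configuration $\mathcal C_k$.

Let $f$ be given by Proposition 3.2 for the pairs $(\mathcal C_k,1/k)$. If $f$ were $\varphi$-representable on a ball centered at $0$, then for some $D$ and all large $k$ the configuration $\mathcal C_k$ would have a $D\varphi$-separator. By Lemma 4.2, $n\delta^p$ would be bounded away from $0$. But $n\delta^p\le(4/k)^p$. □

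## 5. Configurations in non-superreflexive spaces

Proposition 4.3 excludes all moduli when $p_X=1$. There are, however, nonreflexive spaces of type $2$ (see [17, Chapter 12]), so a second construction is needed. In 5.1–5.3, $X$ is a non-superreflexive space of type $p>1$ with constant $T$, and
$$\gamma:=1-1/p,\qquad K:=4T+7 .$$
The first lemma is a finite form of an argument of Brunel and Sucheston [3].

**Lemma 5.1.** *For every $m$, the vectors in Theorem J can be chosen so that*
$$\Big\|\sum_{k=1}^\ell(x_{i_{2k}}-x_{i_{2k-1}})\Big\|\le K\ell^{1/p}\quad\text{whenever }1\le i_1<\dots<i_{2\ell}\le m.\tag{4}$$

**Proof.** The properties in Theorem J pass to subsequences. By Ramsey's theorem we can therefore find such a sequence of length $m(m+1)$ with the following additional property. For each $\ell\le m$ and each $\varepsilon\in\{-1,1\}^\ell$, the numbers
$$\Big\|\sum_{k=1}^\ell\varepsilon_k(x_{i_{2k}}-x_{i_{2k-1}})\Big\|,\qquad i_1<\dots<i_{2\ell},\tag{5}$$
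differ from each other by at most $1$.

Fix $\ell\le m$. By the type inequality, there is $\varepsilon$ for which all the numbers (5) are at most $B:=2T\ell^{1/p}+1$. Split the indices into $m$ consecutive blocks $\{c_k,\dots,c_k+m\}$ and put $u_k:=x_{c_k+m}-x_{c_k}$.

In (5), use the pair $(c_k,c_k+m)$ if $\varepsilon_k=1$, and the pair $(c_k+r-1,c_k+r)$ if $\varepsilon_k=-1$. Averaging over $r=1,\dots,m$ gives
$$\Big\|\sum_{\varepsilon_k=1}u_k-\frac1m\sum_{\varepsilon_k=-1}u_k\Big\|\le B .$$
Hence $\|\sum_{\varepsilon_k=1}u_k\|\le B+2$. Interchanging the roles of the two signs, we get $\|\sum_{\varepsilon_k=-1}u_k\|\le B+2$. So $\|\sum_{k\le\ell}u_k\|\le2B+4$.

Consequently all the numbers (5) with signs $(1,\dots,1)$ are at most $2B+5\le K\ell^{1/p}$. Keep the first $m$ terms of the sequence. □

We now use two trees, one of which reads a sequence $w$ from the left and the other from the right.

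**Lemma 5.2.** *Let $n\ge2$, $d\in\mathbb N$ and $W:=\{1,\dots,n\}^d$. There are vectors $a_k(w),b_k(w)\in X$ $(1\le k\le d,\ w\in W)$ of norm at most $16$ with the following properties.*

(i) *The vector $a_k(w)$ depends only on $w_1,\dots,w_k$, and $b_k(w)$ only on $w_k,\dots,w_d$. The average of either vector over $w_k$, with the other coordinates fixed, has norm at most $8Kn^{-\gamma}$.*

(ii) *If $k_1<l_1<\dots<k_N<l_N$, then $\|\sum_{i=1}^N(b_{k_i}(w)-b_{l_i}(w))\|\le16KN^{1/p}$.*

(iii) *The sets $C_w:=\operatorname{conv}\{a_k(w)+b_l(w):l\le k\}$ satisfy $\operatorname{dist}(0,C_w)\ge4$, and $\operatorname{dist}(C_w,C_{w'})\ge2$ for $w\ne w'$.*

**Proof.** Consider the tree of sequences $v$ of length at most $d+1$ with entries in $\{1,\dots,n\}$. Assign to each $v$ positive integers $v^-<v^+$ so that the intervals $[v^-,v^+]$ of the children of any node are pairwise disjoint and lie in the interior of the interval of that node. (Use the entry and exit times of a depth-first traversal.) Take $x_i,x_j^*$ from Lemma 5.1 with $m$ large enough, and put
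$$e_v:=8(x_{v^+}-x_{v^-}),\qquad e_z^*:=\tfrac18x^*_{z^+}\quad\text{for $z$ of length }d+1 .$$
Then $\|e_v\|\le16$ and $\|e_z^*\|\le1/4$. Further, $\langle e_v,e_z^*\rangle=1$ if $v^-<z^+\le v^+$, that is, if $v$ is an initial segment of $z$. Otherwise $\langle e_v,e_z^*\rangle=0$. Define
$$a_k(w):=e_{(1,w_1,\dots,w_k)},\qquad b_k(w):=e_{(2,w_d,w_{d-1},\dots,w_k)} .$$

Property (i) follows from (4), applied to the $n$ children of one node.

For (ii), write $b_k(w)=e_{v_k}$. Then $v_k^+$ is strictly increasing and $v_k^-$ is strictly decreasing in $k$. So the sum in (ii) is $-8$ times the sum of two vectors of the form estimated in (4), each with $\ell=N$.

For (iii), let $y_w^*:=e^*_{(1,w_1,\dots,w_d)}+e^*_{(2,w_d,\dots,w_1)}$. Then $\|y_w^*\|\le1/2$, and $y_w^*=2$ on $C_w$. The number $\langle a_k(w'),y_w^*\rangle$ is $1$ if $w$ and $w'$ agree in all coordinates $i\le k$, and is $0$ otherwise. Similarly, $\langle b_l(w'),y_w^*\rangle$ is $1$ if they agree in all coordinates $i\ge l$, and is $0$ otherwise. If $l\le k$ and $w'\ne w$, these numbers cannot both be $1$. Thus $y_w^*\le1$ on $C_{w'}$, and (iii) follows. □

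The next lemma is the main step.

**Lemma 5.3.** *For all integers $N\ge1$ and $m\ge2$ there is a configuration $\mathcal C_{N,m}$ of radius $70N$ such that the following holds. If $N$ and $\sigma\in\mathcal M$ are fixed and $\mathcal C_{N,m}$ has a $\sigma$-separator for every $m\ge2$, then*
$$1+\sigma(1)\ge\frac{N^\gamma}{48K}.$$

**Proof.** Put $n:=Nm$, $\ell_0:=(2N+2)n$ and $R:=70N$. By a *word* we mean a nonempty string of at most $\ell_0$ letters from $\{\mathsf a,\mathsf a^{-1},\mathsf b\}$; no cancellation is performed unless stated. Let $d$ be given by Ramsey's theorem, where $q$ is the number of words, $\ell=\ell_0$, $h=\ell_0+n$, $B=1$ and $\varepsilon=n^{-2}$. So $d$ depends only on $N$ and $m$. With the sets of Lemma 5.2, let $\mathcal C_{N,m}:=\{C_w:w\in W\}$. This is a configuration of radius $R$.

Let $u$ be a $\sigma$-separator of $\mathcal C_{N,m}$, and put $L:=1+\sigma(1)$. Below, $o(1)$ denotes a quantity which depends only on $N,m,\sigma,K,\gamma$ and tends to $0$ as $m\to\infty$.

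*Step 1: a bounded Lipschitz function.* Let $U:=B(0,R-1)$. For $x\in U$ and a unit vector $y$,
$$0\le u(x-y)\le u(x)-\langle y,u'(x)\rangle+\sigma(1).$$
So $\|u'(x)\|\le u(x)+\sigma(1)$. Hence the function $g:=1-e^{-u}$, which has values in $[0,1]$, satisfies $\|g'\|\le L$ on $U$. Also $\|u'(x)\|\le\|u'(0)\|+\sigma(R)\le L+\sigma(R)$ on $U$. The identity
$$g'(x)-g'(y)=e^{-u(y)}\big(u'(x)-u'(y)\big)+\big(g(y)-g(x)\big)u'(x)$$
shows that $g'$ is uniformly continuous on $U$ with modulus
$$\tau(t):=\sigma(t)+L\big(L+\sigma(R)\big)t .$$
This modulus does not depend on $m$.

*Step 2: the value of a word.* A *placement* of a word $S=S_1\cdots S_\ell$ is a tuple $\mathbf k=(k_1<\dots<k_\ell)$ from $\{1,\dots,d\}$. For $w\in W$ put
$$x(S,\mathbf k,w):=\frac1n\sum_{i=1}^\ell z_i,$$
where $z_i$ is $a_{k_i}(w)$, $-a_{k_i}(w)$ or $b_{k_i}(w)$ according as $S_i$ is $\mathsf a$, $\mathsf a^{-1}$ or $\mathsf b$. This vector has norm at most $16\ell_0/n=32N+32$, so it lies in $U$. With $w$ uniform in $W$, define
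$$G(S,\mathbf k):=\mathbb E\,g\big(x(S,\mathbf k,w)\big).$$
By the choice of $d$, there is a set $H$ of $\ell_0+n$ indices such that every $G(S,\cdot)$ has oscillation at most $n^{-2}$ on the placements in $H$. For each word $S$ fix one placement in $H$, and denote the corresponding value by $G(S)$.

*Step 3: the words $\mathsf b^n\mathsf a^n$ and $\mathsf a^n\mathsf b^n$.* We have
$$x(\mathsf b^n\mathsf a^n,\mathbf k,w)=\frac1n\sum_{i=1}^n\big(a_{k_{n+i}}(w)+b_{k_i}(w)\big)\in C_w .$$
Therefore
$$G(\mathsf b^n\mathsf a^n)\ge1-e^{-1}.\tag{6}$$

Build $x(\mathsf a^n\mathsf b^n,\mathbf k,w)$ from $0$ by adding its terms in the order $k_1,\dots,k_n,k_{2n},k_{2n-1},\dots,k_{n+1}$. By Lemma 5.2(i), when the term with index $k$ is added, the preceding terms do not depend on $w_k$. The new term has norm at most $16/n$, and its average over $w_k$ has norm at most $8Kn^{-1-\gamma}$. At each step apply Lemma 2.4 conditionally on the coordinates other than $w_k$. Since $g(0)\le1/4$, we obtain
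$$G(\mathsf a^n\mathsf b^n)\le\frac14+16KLn^{-\gamma}+32\,\tau(16/n)=\frac14+o(1).\tag{7}$$

*Step 4: cancellation.* Suppose that a word $S'$ arises from a word $S$ by inserting $\mathsf a\mathsf a^{-1}$ or $\mathsf a^{-1}\mathsf a$ at some place. As $S$ has at most $\ell_0-2$ letters, we can place it in $H$ so that $n+1$ indices $h_0<\dots<h_n$ of $H$ remain free at the place of insertion.

Put the two new letters at $h_{r-1}$ and $h_r$, where $r$ is uniform in $\{1,\dots,n\}$. For fixed $w$, this adds the vector
$$\xi=\pm\frac1n\big(a_{h_{r-1}}(w)-a_{h_r}(w)\big),$$
whose sign does not depend on $r$. We have $\|\xi\|\le32/n$. The average over $r$ telescopes, so it has norm at most $32/n^2$. Lemma 2.4 and the choice of $H$ give
$$|G(S')-G(S)|\le\frac{2+32L}{n^2}+\frac{32}n\tau(32/n)=\frac{o(1)}n .$$

Now consider the following two words of length $\ell_0$:
$$P:=(\mathsf a^n\,\mathsf b^m\,\mathsf a^{-n})^N\mathsf a^n,\qquad Q:=(\mathsf b^m\,\mathsf a^n\,\mathsf a^{-n})^N\mathsf a^n .$$
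The word $P$ arises from $\mathsf a^n\mathsf b^n$ by $Nn$ insertions, and $Q$ arises from $\mathsf b^n\mathsf a^n$ by $Nn$ insertions. Since $N$ is fixed,
$$|G(P)-G(\mathsf a^n\mathsf b^n)|+|G(Q)-G(\mathsf b^n\mathsf a^n)|\le o(1).\tag{8}$$

*Step 5: comparison of $P$ and $Q$.* Write the string $(\mathsf b^m\mathsf a^n\mathsf b^m\mathsf a^{-n})^N\mathsf a^n$, which has $\ell_0+n$ letters, on the indices of $H$ in increasing order. Omitting the first $\mathsf b^m$ in each bracket gives a placement of $P$. Omitting the second gives a placement of $Q$.

Let $k_{ij}$ and $l_{ij}$ be the indices of the $j$-th letter of the first and of the second $\mathsf b^m$ in the $i$-th bracket. For every $w$, the vectors of the two placements differ by
$$\frac1n\sum_{j=1}^m\sum_{i=1}^N\big(b_{k_{ij}}(w)-b_{l_{ij}}(w)\big).$$
For fixed $j$ we have $k_{1j}<l_{1j}<\dots<k_{Nj}<l_{Nj}$. By Lemma 5.2(ii), the difference has norm at most $(m/n)\,16KN^{1/p}=16KN^{-\gamma}$. As $g$ is $L$-Lipschitz on $U$,
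$$|G(P)-G(Q)|\le16KLN^{-\gamma}+2n^{-2}.\tag{9}$$

Combining (6)–(9), we get
$$\frac13<1-e^{-1}-\frac14\le16KLN^{-\gamma}+o(1).$$
Letting $m\to\infty$ completes the proof. □

**Proposition 5.4.** *Let $X$ be any non-superreflexive Banach space. There is $\kappa\in(0,1)$ with the following property. For each $\varphi\in\mathcal M_c$ there is a Lipschitz function $f$, semiconvex on $X$ with modulus $\varphi$, such that for every $\omega\in\mathcal M_c$:*

(i) *if $f$ is $\omega$-representable on some ball centered at $0$, then $\limsup_{t\to0+}t^\kappa\omega(t)/\varphi(t)>0$;*

(ii) *$f$ is not $\omega$-representable on $X$.*

**Proof.** The space $X$ is infinite-dimensional. If $p_X=1$, the function $f_1$ of Proposition 4.3 is not $\omega$-representable on any ball centered at $0$, since $(L_0)$ fails. Then any $\kappa$ will do.

Otherwise $X$ has type $p$ for some $p>1$, and we put $\kappa:=\gamma/2$. Let $f$ be given by Proposition 3.2 for all the pairs $(\mathcal C_{N,m},N^{-2})$ and $(\mathcal C_{N,m},1)$. It is Lipschitz.

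Suppose that $f$ is $\omega$-representable on $B(0,r)$. By Proposition 3.2(ii) and Lemma 5.3, there is $D$ such that
$$1+D\,\frac{\omega(N^{-2})}{\varphi(N^{-2})}\ge\frac{N^\gamma}{48K}\qquad\text{whenever }490/N\le r .$$
This gives (i). If $r=\infty$, the pairs $(\mathcal C_{N,m},1)$ give $1+D\omega(1)/\varphi(1)\ge N^\gamma/(48K)$ for every $N$, which is impossible. □

## 6. Representations of semiconvex functions

We can now prove the main results.

**Theorem 6.1.** *Let $X$ be a Banach space and let $\Omega\subset X$ be nonempty, open and convex. The following assertions are equivalent.*

(i) *$X$ is superreflexive.*

(ii) *$R(\Omega,\varphi,\varphi)$ holds for some $\varphi\in\mathcal M_c$.*

(iii) *$R(X,\varphi,\omega)$ holds for some $\varphi,\omega\in\mathcal M_c$.*

*If $\Omega$ is bounded, they are also equivalent to:*

(iv) *Every Lipschitz semiconvex function on $\Omega$ is the supremum of a family of Fréchet differentiable functions whose derivatives are equi-uniformly continuous on $\Omega$.*

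**Proof.** If (i) holds, then $X$ is $p$-smoothable for some $p>1$ by Theorem P. So (ii) and (iii) hold with $\varphi(t)=\omega(t)=t^{p-1}$ by [7, Theorem 5.8], and (iv) holds for bounded $\Omega$ by [7, Theorem 5.5].

Suppose that $X$ is not superreflexive. After a translation, $\Omega$ contains a ball centered at $0$. Proposition 5.4(i) with $\omega=\varphi$ shows that (ii) fails, and Proposition 5.4(ii) shows that (iii) fails.

Finally, let $f$ be the function of Proposition 5.4 for $\varphi(t)=t^\kappa$. If (iv) held, then by Remark 2.3(a) $f$ would be $\omega$-representable on $\Omega$ for some $\omega\in\mathcal M_c$. Proposition 5.4(i) would give $\limsup_{t\to0+}\omega(t)>0$, a contradiction. □

**Theorem 6.2.** *Let $X$ be an infinite-dimensional Banach space, $\beta:=p_X-1$, and $\varphi,\omega\in\mathcal M_c$.*

(a) *If $R(\Omega,\varphi,\omega)$ holds for some nonempty open convex $\Omega\subset X$, then $(L_\beta)$ holds. If $R(X,\varphi,\omega)$ holds, then $(G_\beta)$ holds.*

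(b) *Suppose moreover that $p_X>1$ and that $X$ is $p_X$-smoothable. Then, for every nonempty bounded open convex $\Omega$,*
$$R(\Omega,\varphi,\omega)\iff(L_\beta).$$
*Further, $R(X,\varphi,\omega)$ is equivalent to $(G_\beta)$, and $(G_\beta)$ implies $R(\Omega,\varphi,\omega)$ for every nonempty open convex $\Omega$. In these representations the supremum can be chosen to be attained at every point.*

**Proof.** Part (a) follows from Proposition 4.3 by translation and restriction.

For sufficiency in (b) we follow [7]. We may assume that the norm has modulus of smoothness of power type $1+\beta$. Under $(G_\beta)$ put $\psi:=\varphi$. Under $(L_\beta)$, with $\Omega$ bounded, put $\psi:=\min(\varphi,\varphi(\rho))$, where $\rho:=\max(1,\operatorname{diam}\Omega)$. In both cases $\psi\in\mathcal M_c$, and there is $C_1$ such that
$$(t/s)^\beta\psi(s)\le C_1\omega(t),\qquad0<t\le s<\infty .\tag{10}$$
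Only the second case with $s>1$ needs comment. There the left side is at most $\rho\,\varphi(1)\min(t,1)^\beta$, and we apply $(L_\beta)$ to the pair $\min(t,1)\le1$.

By [7, Lemmas 2.6 and 5.3(i)], the function $h(x):=\int_0^{\|x\|}\psi$ is Fréchet differentiable, and there is $C_2$ such that for $x\ne y$
$$\|h'(x)-h'(y)\|\le C_2\sup_{0<t\le\|x-y\|}\ \sup_{s\ge t}\,(t/s)^\beta\psi(s).$$
By (10), $h'$ has modulus $C_1C_2\omega$. Concavity of $\psi$ gives $2h(x)\ge\|x\|\psi(\|x\|)$.

Let $f$ be semiconvex on $\Omega$ with modulus $\varphi$. By [7, Corollary 4.5], for every $a\in\Omega$ there is $x_a^*\in X^*$ with
$$f(x)\ge f(a)+\langle x-a,x_a^*\rangle-\|x-a\|\varphi(\|x-a\|),\qquad x\in\Omega .$$
Here $\varphi(\|x-a\|)=\psi(\|x-a\|)$. So the functions
$$g_a(x):=f(a)+\langle x-a,x_a^*\rangle-2h(x-a)$$
satisfy $g_a\le f$ on $\Omega$ and $g_a(a)=f(a)$. Their derivatives have modulus $2C_1C_2\omega$. □

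A positive function $\chi$ on an interval is called *almost decreasing* if there is $C$ such that $\chi(s)\le C\chi(t)$ whenever $t\le s$.

**Corollary 6.3.** *Let $X=L_q(\mu)$ be infinite-dimensional, $\varphi\in\mathcal M_c$, and let $\Omega\subset X$ be nonempty, open and convex.*

(i) *If $q=1$ or $q=\infty$, the answer to the Question is negative.*

(ii) *If $1<q<2$ and $\Omega$ is bounded, the answer is affirmative if and only if $\varphi(t)/t^{q-1}$ is almost decreasing on $(0,1]$. For $\Omega=X$ the same holds with $(0,\infty)$ in place of $(0,1]$.*

(iii) *If $2\le q<\infty$, the answer is affirmative.*

**Proof.** Assertion (i) follows from Theorem 6.1, and (iii) is contained in [7, Theorem 5.8]. If $1<q<2$, then $p_X=q$ and $X$ is $q$-smoothable [6, Corollary V.1.2]. So (ii) is Theorem 6.2(b) with $\omega=\varphi$. □

For example, let $1<q<2$ and let $\Omega$ be the open unit ball of $\ell_q$. For a concave modulus comparable near $0$ to $t^{q-1}(\log(1/t))^b$, the answer is affirmative exactly when $b\ge0$. For $\varphi(t)=t$, condition $(L_{q-1})$ says that $\omega(t)\ge ct^{q-1}$ on $(0,1]$. So the modulus obtained in [7, Proposition 5.9] is optimal in these spaces.

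**Corollary 6.4.** *Let $X$ be an infinite-dimensional Banach lattice or UMD space, and let $\varphi(t)=t^\alpha$ with $0<\alpha\le1$.*

(i) *On each nonempty open convex subset of $X$, the answer to the Question is affirmative if $\alpha<p_X-1$ and negative if $\alpha>p_X-1$.*

(ii) *On each nonempty open convex subset of $\ell_{1+\alpha}(X)$, the answer is affirmative if and only if $X$ is $(1+\alpha)$-smoothable.*

**Proof.** A Banach lattice or UMD space of type $p>1$ is $p$-smoothable. For lattices see [12, Section 1.f]. For UMD spaces, type $p$ implies martingale type $p$ [9, Section 4.3], which is equivalent to $p$-smoothability [16]. So (i) follows from [7, Theorem 5.8] and Theorem 6.2(a).

For (ii), put $p=1+\alpha$. If the answer is affirmative, then $X$ has type $p$ by Proposition 4.4, and hence is $p$-smoothable. Conversely, if $X$ is $p$-smoothable, then it has type $p$. So $\ell_p(X)$ is a Banach lattice or UMD space of type $p$, and [7, Theorem 5.8] applies to it. □

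**Remark 6.5.** By Theorems 6.1 and 6.2, an affirmative answer for the single modulus $\varphi(t)=t$ on one nonempty domain forces $X$ to be superreflexive and to have type $p$ for every $p<2$. We do not know whether it forces $X$ to be $2$-smoothable. More generally, if $X$ is superreflexive but not $p_X$-smoothable, we have not proved that the necessary conditions of Theorem 6.2(a) are sufficient.
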